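\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Global equilibria for concave time-inconsistent problems with fair gambles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite-horizon problems in the calculus of variations with non-exponential discounting, any number of state variables and no exogenous noise. The state lies in a compact convex set and can always be steered towards its interior. The technology is compact and convex, the current utility is strongly concave, and the discount factors are integrable together with two derivatives. We prove that, if the decision-makers may take fair gambles, there is an equilibrium on the whole state space, with a concave value function and a H\"older continuous investment rule. In the biexponential case the gambles can be chosen to depend on the current state only.
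\end{abstract}

\section{Introduction}

A planner who holds stocks $k\in\mathbb{R}^n$ of capital goods, and chooses the net investment $v=dk/dt$, is traditionally assumed to maximise:
\begin{equation}
\int_0^\infty e^{-\delta t}L(k(t),v(t))\,dt. \label{classical}
\end{equation}
When $L$ is strictly concave, the theory is global and works for every $n$. Under the usual compactness assumptions there is one optimal path from each initial state, and the value function is concave.

A single constant rate is hard to defend, however. People are less patient about tomorrow than about distant dates, and a planner who speaks for several people has to combine several rates and several utilities. This leads to the criterion:
\begin{equation}
\sum_{i=1}^m\int_0^\infty h_i(t)L_i(k(t),v(t))\,dt,\qquad h_i(0)=1. \label{criterion}
\end{equation}
The path which is best today will now be abandoned tomorrow \cite{Strotz}. One looks instead for an \emph{equilibrium}, that is, a rule which each decision-maker is willing to follow if she expects her successors to follow it. Karp \cite{Karp} and Ekeland and Lazrak \cite{EL1,EL2} found the corresponding Hamilton-Jacobi-Bellman (HJB) equation. With $L=\sum_iL_i$, it reads:
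\begin{equation}
\max_v\{L(k,v)+\nabla V(k)\cdot v\}=-\sum_i\int_0^\infty h_i'(t)L_i(k(t),v(t))\,dt. \label{formal}
\end{equation}
The integral is taken along the equilibrium path issued from $k$, which itself depends on $\nabla V$.

Does this equation have a solution? The general question was left open in \cite{EL1}. For one state variable and two exponentials, Ekeland and Lazrak \cite{EL2} and Ekeland, Long and Zhou \cite{ELZ} constructed a continuum of solutions, each defined near a steady state. Global equilibria with one state variable were obtained by Cao and Werning \cite{CW} in a savings model and by Asheim and Ekeland \cite{AE} for the Chichilnisky criterion. With two state variables, even a deterministic linear-quadratic problem may have no linear equilibrium \cite{LQ}.

More is known when the state is subject to noise \cite{Yong,WYZZ}. L\"u, Ma and Wang \cite{LMW1} prove well-posedness on any finite horizon under uniform ellipticity. In the degenerate case \cite{LMW2} they construct set-valued solutions and show that continuous equilibria can fail to exist. Their general existence theorem for continuous equilibria requires ellipticity wherever the state can move. The difficulty is that, without noise, nothing seems to make the right-hand side of (\ref{formal}) continuous in $k$.

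In the present paper we impose no noise, but we allow the decision-makers to take \emph{fair gambles}. The dynamics become
\begin{equation}
dk_t=v_t\,dt+\Sigma_t\,dB_t, \label{dynamics}
\end{equation}
where $B$ is a Brownian motion and the matrix $\Sigma_t$ is a costless control, which may be zero. By Jensen's inequality, this option changes nothing in the classical concave problem (\ref{classical}). The idea of offering it to a time-inconsistent agent is taken from Chatterjee and Eyigungor \cite{CE}. They showed that lotteries restore continuous decision rules in discrete time, for one asset and quasi-geometric discounting.

We prove that (\ref{criterion}), (\ref{dynamics}) has an equilibrium on the whole state space, in any dimension, however far the $h_i$ are from exponentials. The value function is concave, and investment is a H\"older continuous function of the current state. We need compact convex constraints with an inward-pointing condition, a strongly concave $L$, and integrable $h_i,h_i',h_i''$. The $L_i$ need not be differentiable. We know of no earlier general existence theorem for stationary equilibria in continuous time which is global, allows several stocks and requires no exogenous noise.

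Concavity alone does not give this result, since investment could jump at a kink of $V$. The main point of the proof is that the right-hand side of (\ref{formal}) is a smooth average over the future, so that its expectation changes at a bounded rate along a trajectory. A trajectory falling into such a kink would see the left-hand side drop at once. Comparing the two sides over a well-chosen time span yields a H\"older estimate, and bounds the gambles as well.

Let us state the limits of the result. For general $h_i$, the gambles may depend on the past, although investment and the value do not. In the biexponential case the whole equilibrium is a Markov diffusion. We do not claim uniqueness, nor existence when gambles are forbidden. Non-integrable discount factors and the Chichilnisky criterion are not covered.

Section 2 gives the assumptions. Section 3 defines equilibria and proves a verification theorem. Section 4 contains the existence theorem. In Section 5 we treat smooth problems without constraints on investment, including the Ramsey problem, and obtain $V\in C^{1,1/3}$. Section 6 is devoted to the biexponential case. It ends with an example where a Markov equilibrium with continuous strategy and value has to gamble.

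\section{The concave problem}

The state is confined to a compact convex set $K\subset\mathbb{R}^n$. The technology is a compact convex set $T\subset\mathbb{R}^n\times\mathbb{R}^n$, and $T(k)=\{v\mid(k,v)\in T\}$ is the set of feasible investments. It may have empty interior, so there may be fewer controls than stocks. We assume:

\begin{itemize}
\item[(A1)] $T(k)\neq\emptyset$ on a neighbourhood of $K$. There are $\tau,r>0$ such that, for every $k\in K$ and some $v_0(k)\in T(k)$, the closed ball of centre $k+\tau v_0(k)$ and radius $r$ lies in $K$.
\item[(A2)] The $L_i$ are continuous on $T$, and $L=\sum_iL_i$ is strongly concave: $L+\mu(|k|^2+|v|^2)$ is concave on $T$ for some $\mu>0$.
\item[(A3)] The $h_i$ are $C^2$ on $[0,\infty[$, with $h_i(0)=1$, and $h_i,h_i',h_i''$ are integrable.
\end{itemize}

Assumption (A3) holds for exponentials, and for the hyperbolic factors $(1+at)^{-\gamma}$ with $a>0$ and $\gamma>1$. The letter $C$ will denote constants depending only on the data. We set:
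\[
H(k,p)=\max_{v\in T(k)}\{L(k,v)+p\cdot v\},
\]
and we call $\varphi(k,p)$ the unique maximiser.

\begin{lemma}\label{support}
For all $k\in K$ and $p\in\mathbb{R}^n$ there is a vector $a$, with $|a|\le C(1+|p|)$, such that for all $(y,w)\in T$:
\begin{equation}
L(y,w)+p\cdot w\le H(k,p)+a\cdot(y-k)-\mu|y-k|^2-\mu|w-\varphi(k,p)|^2. \label{gap}
\end{equation}
In particular, $H$ is continuous on $K\times\mathbb{R}^n$.
\end{lemma}

\begin{proof}
The function $H(\cdot,p)$ is concave, and bounded by $C(1+|p|)$, on the projection of $T$. This projection contains a neighbourhood of $K$, so there is a supergradient $a$ at $k$ with the stated bound. Then $z_0=(k,\varphi(k,p))$ maximises $F(y,w)=L(y,w)+p\cdot w-a\cdot y$ on $T$. By (A2), for $z\in T$ and $0<t<1$:
\[
F(z_0)\ge(1-t)F(z_0)+tF(z)+\mu t(1-t)|z-z_0|^2.
\]
Divide by $t$ and let $t\to0$ to get (\ref{gap}). It follows that $H$ is Lipschitz in $k\in K$, uniformly for bounded $p$. It is Lipschitz in $p$ because $T$ is bounded.
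\end{proof}

\section{Time-inconsistency}

\subsection{Equilibrium strategies}

A \emph{strategy} is a continuous map $\xi$ on $K$ with $\xi(k)\in T(k)$. We write $\ell_i(k)=L_i(k,\xi(k))$ and $\ell=\sum_i\ell_i$. Let $k_t$ be the coordinate process on $C([0,\infty[;K)$, let $\mathcal F_t$ be its filtration, and set:
\[
M_t=k_t-k_0-\int_0^t\xi(k_s)\,ds.
\]

\begin{definition}
A \emph{plan} for $\xi$ from $k$ is a probability $P$ on paths such that $k_0=k$ almost surely and, for some constant $\Gamma$ and all $s\le t$:
\begin{equation}
\E^P[M_t-M_s\mid\mathcal F_s]=0,\qquad \E^P[|M_t-M_s|^2\mid\mathcal F_s]\le\Gamma(t-s). \label{plan}
\end{equation}
A Borel set $\mathcal S$ of plans is \emph{consistent} if it contains a plan from every $k\in K$ and if, for all $P\in\mathcal S$ and $t\ge0$, the conditional law of $(k_{t+s})_{s\ge0}$ given $\mathcal F_t$ belongs to $\mathcal S$ almost surely.
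\end{definition}

By martingale representation, plans are the laws of the solutions of (\ref{dynamics}) in $K$ with $v_t=\xi(k_t)$ and $\Sigma_t$ bounded. The payoff of a plan is:
\[
J(P)=\sum_i\E^P\int_0^\infty h_i(t)\ell_i(k_t)\,dt.
\]

Suppose the decision-maker at $k$ is in charge during $[0,\eps]$. A \emph{deviation of size $A$} is a process $y_t=k+\int_0^tv_s\,ds+\int_0^t\Sigma_s\,dB_s$, with progressively measurable controls, such that $y_t\in K$, $v_t\in T(y_t)$ and $|\Sigma_t|\le A$. Her successors then follow a plan $Q\in\mathcal S$ from $y_\eps$, which may depend measurably on what has happened. She gets:
\[
J_\eps=\sum_i\E\left[\int_0^\eps h_i(t)L_i(y_t,v_t)\,dt+\E^Q\int_0^\infty h_i(\eps+t)\ell_i(k_t)\,dt\right].
\]

\begin{definition}
A strategy $\xi$, together with a consistent set $\mathcal S$, is an \emph{equilibrium} if for every $A\ge0$:
\[
J_\eps\le J(P)+o(\eps),
\]
uniformly over $k\in K$, the plans $P\in\mathcal S$ from $k$, the deviations of size $A$ and the continuations $Q$.
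\end{definition}

This is the first-order condition of \cite{EL1,ELZ}, with gambles added to the controls. It must hold whichever continuation is used, so the equilibrium does not rest on threats.

\subsection{The HJB approach}

The next definition is our version of (\ref{formal}). The function $R$ stands for the common value of its two sides.

\begin{definition}
A \emph{concave solution} consists of a strategy $\xi$, a consistent set $\mathcal S$ and continuous functions $V,R$ on $K$ with the following properties. For every $k\in K$ there is a vector $p$, bounded independently of $k$, such that:
\begin{equation}
V(y)\le V(k)+p\cdot(y-k)\ \ \forall y\in K,\qquad \xi(k)=\varphi(k,p),\qquad R(k)=H(k,p). \tag{OC}
\end{equation}
Moreover, every $P\in\mathcal S$ from $k$ satisfies:
\begin{align}
V(k)&=\sum_i\E^P\int_0^\infty h_i(t)\ell_i(k_t)\,dt, \tag{IE}\\
R(k)&=-\sum_i\E^P\int_0^\infty h_i'(t)\ell_i(k_t)\,dt. \tag{DE}
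\end{align}
\end{definition}

By (OC), the function $V$ is concave and Lipschitz.

\begin{theorem}\label{verification}
Under (A1)--(A3), every concave solution is an equilibrium.
\end{theorem}

\begin{proof}
We have $\int_0^\infty|h_i(t+\eps)-h_i(t)-\eps h_i'(t)|\,dt\le\eps^2\int_0^\infty|h_i''|$. So (IE) and (DE) give:
\[
J_\eps=\E\left[\int_0^\eps L(y_t,v_t)\,dt+V(y_\eps)-\eps R(y_\eps)\right]+O(\eps^2).
\]
Take $p$ as in (OC). Since the gamble is fair, $\E V(y_\eps)\le V(k)+\E\int_0^\eps p\cdot v_t\,dt$. By (\ref{gap}), we also have $\E[L(y_t,v_t)+p\cdot v_t]\le R(k)+O(t)$. Hence:
\[
J_\eps-V(k)\le\eps\,\E[R(k)-R(y_\eps)]+O(\eps^2).
\]
This is $o(\eps)$, because $R$ is uniformly continuous and $\E|y_\eps-k|^2\le C(1+A^2)\eps$. Finally, $V(k)=J(P)$.
\end{proof}

\medskip
By consistency, $\E^PV(k_t)=\sum_i\int_t^\infty h_i(s-t)\E^P\ell_i(k_s)\,ds$ for $P\in\mathcal S$. Differentiating and using (DE), we get:
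\begin{equation}
\frac{d}{dt}\E^PV(k_t)=\E^P[R(k_t)-\ell(k_t)]. \label{drift}
\end{equation}
We use this to check that the randomness is small when time-inconsistency is weak. Fix $\delta>0$, and let $V^*(k)$ be the supremum of (\ref{classical}) over feasible deterministic paths in $K$ from $k$.

\begin{proposition}
Set $\theta=\sum_i\max_T|L_i|\int_0^\infty|h_i'+\delta h_i|$. For every concave solution and every $P\in\mathcal S$:
\[
|V-V^*|\le\frac{\theta}{\delta},\qquad\int_0^\infty e^{-\delta t}\,\E^P|k_t-\E^Pk_t|^2\,dt\le\frac{2\theta}{\mu\delta}.
\]
If all the $h_i$ equal $e^{-\delta t}$, nobody gambles and the path is optimal.
\end{proposition}

\begin{proof}
By (IE) and (DE), $|R-\delta V|\le\theta$. Along a feasible path $y$, (OC) gives $\frac{d}{dt}V(y)\le\delta V(y)+\theta-L(y,\dot y)$ almost everywhere. Integrating, $V^*\le V+\theta/\delta$. In the same way, (\ref{drift}) gives $\E^P\int_0^\infty e^{-\delta t}\ell(k_t)\,dt\ge V(k)-\theta/\delta$.

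The mean path $\bar k_t=\E^Pk_t$ is feasible. By (A2) and Jensen's inequality, $\E^P\ell(k_t)\le L(\bar k_t,d\bar k_t/dt)-\mu\E^P|k_t-\bar k_t|^2$. Therefore:
\[
V(k)-\frac\theta\delta+\mu\int_0^\infty e^{-\delta t}\,\E^P|k_t-\bar k_t|^2\,dt\le V^*(k)\le V(k)+\frac\theta\delta,
\]
and all the claims follow.
\end{proof}

\section{The existence of equilibrium strategies}

\begin{theorem}\label{main}
Assume (A1)--(A3). Then the problem with fair gambles has a concave solution, and hence an equilibrium, on the whole of $K$. All its plans satisfy (\ref{plan}) with the same $\Gamma$, and:
\[
|\xi(k)-\xi(k')|\le C|k-k'|^{1/4}\qquad\forall k,k'\in K.
\]
\end{theorem}

Here are two applications.

\medskip
\textbf{Example 1: one good and two utilities.} The criterion of \cite{ELZ} corresponds to $L_1=u(f(k)-v,k)$ and $L_2=U(f(k)-v,k)$, where $c=f(k)-v$ is consumption. Suppose the data are $C^2$, with $f>0$ and $f''<0$, and that $u+U$ is concave, with positive first and negative second derivative in $c$. Take any $K=[a,b]$ with $0<a<b$, and:
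\[
T=\{a/2\le k\le2b,\ -\bar v\le v\le f(k)-\underline c\},
\]
with $\bar v>0$ and $\underline c>0$ small. Then (A1) and (A2) hold.

\medskip
\textbf{Example 2: capital and pollution.} Add a stock $z$ with $dz/dt=k-\beta z$, where $\beta>0$. Take $L_1=u(c)$, with $u''<0<u'$, and $L_2=-D(z)$, with $D''>0$. Consumption and damages may be discounted differently. There are two stocks and one consumption decision. Assumptions (A1) and (A2) hold on $K=[a,b]\times[0,\bar z]$ whenever $\bar z>b/\beta$.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.} We solve a discrete game, and derive estimates which do not depend on its period $\eps$. Throughout, $\eps$ is small and $\rho=\eps^{1/3}$.

\medskip
\textbf{Step 1: A game with finitely many states}

Choose a finite set $G\subset K$ such that each point of $K$ is within $\eps^2$ of $G$. For $x\in G$, put $G(x)=\{y\in G\mid|y-x|\le\rho\}$. An action at $x$ is a probability $\pi$ on $G(x)$ whose mean velocity $\eps^{-1}\sum_y\pi(y)(y-x)$ belongs to $T(x)$.

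By (A1) and convexity, $K$ contains the ball of centre $x+\eps v_0(x)$ and radius $\eps r/\tau$. Since $\eps^2\ll\eps\ll\rho$, this centre is interior to the convex hull of $G(x)$. In particular, the actions at $x$ form a non-empty compact convex set.

A profile of actions $(\pi_x)_{x\in G}$ defines a Markov chain $X_j$. Let $v(x)$ be the mean velocity of $\pi_x$, and set:
\begin{align*}
V_\eps(x)&=\eps\sum_i\sum_{j\ge0}h_i(j\eps)\,\E_xL_i(X_j,v(X_j)),\\
W(x)&=\eps\sum_i\sum_{j\ge0}h_i((j+1)\eps)\,\E_xL_i(X_j,v(X_j)),
\end{align*}
and $R_\eps=(V_\eps-W)/\eps$. Thus $W(x)$ is the value of $x$ to the preceding decision-maker. By (A3), the series converge uniformly with respect to the profile, and $V_\eps,W,R_\eps$ are bounded by $C$. The Markov property gives:
\begin{equation}
W(x)+\eps R_\eps(x)=\eps L(x,v(x))+\E_xW(X_1). \label{rec}
\end{equation}
With $g_i(t)=\E_xL_i(X_{\lfloor t/\eps\rfloor},v(X_{\lfloor t/\eps\rfloor}))$, it also gives:
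\[
\E_xR_\eps(X_j)=-\sum_i\int_{j\eps}^\infty h_i'(t-j\eps)g_i(t)\,dt.
\]
Since $g_i$ and $h_i'$ are bounded and $h_i''$ is integrable, we get:
\begin{equation}
|\E_xR_\eps(X_j)-R_\eps(x)|\le Cj\eps. \label{slow}
\end{equation}

An action $\pi$ with mean velocity $w$ brings the decision-maker at $x$ the payoff $\eps L(x,w)+\sum_y\pi(y)W(y)$. This is concave in $\pi$, and jointly continuous in $\pi$ and the profile. By Kakutani's theorem, there is a profile in which every $\pi_x$ is a best reply. We fix it from now on.

Let $\widehat W_x$ be the concave envelope of the restriction of $W$ to $G(x)$. Then $v(x)$ maximises $\eps L(x,w)+\widehat W_x(x+\eps w)$ over $w\in T(x)$, and $\widehat W_x(x+\eps v(x))=\E_xW(X_1)$. Since $x+\eps v_0(x)$ is interior to the domain of $\widehat W_x$, the superdifferential of this sum is the sum of the superdifferentials. So $\widehat W_x$ has a supergradient $p(x)$ at $x+\eps v(x)$ such that $v(x)=\varphi(x,p(x))$.

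Write $e(x)=H(x,p(x))$. By (\ref{rec}), the supergradient inequality becomes:
\begin{equation}
W(y)\le W(x)+p(x)\cdot(y-x)+\eps\,[R_\eps(x)-e(x)]\qquad\forall y\in G(x). \label{local}
\end{equation}
Taking $y=x$, we find:
\begin{equation}
e(x)\le R_\eps(x). \label{below}
\end{equation}

\textbf{Step 2: Approximate concavity}

Put $\Lambda=1+\max_G|p|$. The last term in (\ref{local}) is at most $C\Lambda\eps$. Let $x,y\in G$ and $N_0=\lceil2\operatorname{diam}K/\rho\rceil$. Choose $z_l\in G$ within $\eps^2$ of $x+l(y-x)/N_0$, with $z_0=x$ and $z_{N_0}=y$. Consecutive points are within $\rho$ of each other.

Set $d_l=W(z_{l+1})-W(z_l)$. Apply (\ref{local}) at $z_0$, and then at each intermediate $z_l$ towards both of its neighbours. This gives:
\[
d_0\le p(x)\cdot\frac{y-x}{N_0}+C\Lambda\eps,\qquad d_l-d_{l-1}\le C\Lambda\eps.
\]
Summing twice, and using $N_0^2\eps\le C\rho$, we get:
\[
W(y)-W(x)\le p(x)\cdot(y-x)+C\Lambda\rho.
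\]

We now bound $\Lambda$. Take $x$ where $|p|$ is largest; we may assume $p(x)\ne0$. By (A1), we can take $y\in G$ within $\eps^2$ of $x+\tau v_0(x)-rp(x)/|p(x)|$. By (\ref{below}), $p(x)\cdot v_0(x)\le e(x)-L(x,v_0(x))\le C$. Since $W$ is bounded, the last display yields $r|p(x)|\le C+C\Lambda\rho$. So $\Lambda\le C$ for small $\eps$, and:
\begin{equation}
|p(x)|\le C,\qquad W(y)\le W(x)+p(x)\cdot(y-x)+C\rho\qquad\forall x,y\in G. \label{global}
\end{equation}

\textbf{Step 3: The main estimate}

Fix $x,y\in G$ and an integer $N\ge1$, and set:
\[
s=N\eps,\qquad d=|x-y|,\qquad q=\frac{p(x)+p(y)}2,\qquad\eta=d\,|p(x)-p(y)|+\rho.
\]
Start the chain at $x$ and write $w_j=v(X_j)$. Iterating (\ref{rec}), and noting that $\E_x(X_N-x)=\eps\sum_{j<N}\E_xw_j$, we get:
\begin{align}
\eps\sum_{j<N}\E_xR_\eps(X_j)={}&\eps\sum_{j<N}\E_x[L(X_j,w_j)+q\cdot w_j]\nonumber\\
&+\E_x[W(X_N)-W(x)-q\cdot(X_N-x)]. \label{identity}
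\end{align}
By (\ref{slow}), the left-hand side is at least $sR_\eps(x)-Cs^2$.

For $z\in G$, two applications of (\ref{global}) give:
\[
W(z)\le W(y)+p(y)\cdot(z-y)+C\rho\le W(x)+p(y)\cdot(z-x)+C\eta.
\]
Averaging this with (\ref{global}) at $x$, we see that the last term in (\ref{identity}) is at most $C\eta$.

For the remaining term, average the inequalities (\ref{gap}) written at $(x,p(x))$ and at $(y,p(y))$. We have $|\E_xX_j-x|\le Cs$ and $|w_j-v(x)|^2+|w_j-v(y)|^2\ge\frac12|v(x)-v(y)|^2$. Hence $\E_x[L(X_j,w_j)+q\cdot w_j]$ is at most:
\[
\frac{e(x)+e(y)}2+C(s+d)-\frac\mu2\E_x|X_j-x|^2-\frac\mu4|v(x)-v(y)|^2.
\]
Writing the three bounds into (\ref{identity}) and dividing by $s$, we obtain:
\begin{align}
R_\eps(x)-\frac{e(x)+e(y)}2&+\frac\mu4|v(x)-v(y)|^2\nonumber\\
&+\frac\mu{2N}\sum_{j<N}\E_x|X_j-x|^2\le C\Big(s+d+\frac\eta s\Big). \label{key}
\end{align}

We draw three conclusions. Since $\sqrt\eta\ge\eps$, we may choose $s$ between $\sqrt\eta$ and $2\sqrt\eta$. First, with $y=x$, (\ref{below}) and (\ref{key}) give:
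\begin{equation}
0\le R_\eps(x)-e(x)\le C\sqrt\rho. \label{close}
\end{equation}
Next, label any two points so that $e(x)\ge e(y)$. The same inequalities give:
\begin{equation}
|e(x)-e(y)|+|v(x)-v(y)|^2\le C\Big(d+\sqrt{d\,|p(x)-p(y)|+\rho}\Big)\le C\sqrt{d+\rho}. \label{holder}
\end{equation}

Finally, consider the martingale $Z_j=X_j-x-\eps\sum_{l<j}w_l$. Its variance is non-decreasing, and $|Z_j|^2\le2|X_j-x|^2+Cs^2$ for $j\le N$. So (\ref{key}), with $y=x$ and $N=2N'$, gives $\E_x|Z_{N'}|^2\le C(s+s^2+\rho/s)$. Choosing $N'=\max(j,\lceil\sqrt\rho/\eps\rceil)$, we get:
\begin{equation}
\E_x|Z_j|^2\le C(j\eps+\sqrt\rho)\qquad\text{for }j\eps\le1. \label{variance}
\end{equation}

\textbf{Step 4: Passing to the limit in the strategy}

By (\ref{global}) and (\ref{holder}), the bounded functions $W,e,v$ vary by at most $C(d+\rho)^{1/4}$ between points of $G$ at distance $d$. Ascoli's diagonal argument and (\ref{close}) give a sequence $\eps\to0$, and continuous functions $V,R,\xi$ on $K$, such that:
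\begin{equation}
\max_G\big(|W-V|+|V_\eps-V|+|e-R|+|R_\eps-R|+|v-\xi|\big)\to0. \label{uniform}
\end{equation}

Given $k\in K$, take grid points $x_\eps\to k$ and a cluster point $p$ of $p(x_\eps)$. By (\ref{global}), $p$ is a supergradient of $V$ at $k$, with $|p|\le C$. Since $T$ is closed and $H$ is continuous, we have $\xi(k)\in T(k)$ and:
\[
L(k,\xi(k))+p\cdot\xi(k)=R(k)=H(k,p).
\]
This is (OC). Moreover, by (\ref{holder}), any two points $k,k'$ at distance $d$ admit vectors $p,p'$ as in (OC) such that:
\begin{equation}
|\xi(k)-\xi(k')|^2\le C\Big(d+\sqrt{d\,|p-p'|}\Big). \label{sharp}
\end{equation}
This gives the exponent $1/4$.

\medskip
\textbf{Step 5: Constructing the plans}

Let $\Gamma$ be the constant in (\ref{variance}). Let $\mathcal S$ be the set of all plans for $\xi$ which satisfy (\ref{plan}) with this $\Gamma$ and, for every $t\ge0$:
\begin{equation}
\begin{aligned}
V(k_t)&=\sum_i\E^P\Big[\int_0^\infty h_i(s)\ell_i(k_{t+s})\,ds\ \Big|\ \mathcal F_t\Big],\\
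R(k_t)&=-\sum_i\E^P\Big[\int_0^\infty h_i'(s)\ell_i(k_{t+s})\,ds\ \Big|\ \mathcal F_t\Big].
\end{aligned} \label{conditional}
\end{equation}

Each condition in (\ref{plan}) and (\ref{conditional}) can be written as $\E^P[YF]=0$ or $\E^P[YF]\le0$. Here $F$ is a bounded continuous functional of the path, and $Y$ ranges over the non-negative continuous functions of finitely many past positions. So $\mathcal S$ is closed. By (\ref{plan}) and the Burkholder inequality, $\E^P|k_t-k_s|^4\le C|t-s|^2$ for $|t-s|\le1$, so $\mathcal S$ is compact.

Countably many of these conditions imply all the others. By the tower property, each of them is inherited almost surely by the conditional law of the future. So $\mathcal S$ is consistent, provided it contains a plan from every $k$.

To find such a plan, start the chain at $x_\eps\to k$ and set $k^\eps_t=X_{\lfloor t/\eps\rfloor}$. By (\ref{variance}) and the strong Markov property:
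\[
\E|k^\eps_{\sigma+t}-k^\eps_\sigma|^2\le C(t+\sqrt\rho)
\]
for all bounded stopping times $\sigma$ and all $t\le1/2$. Aldous' criterion \cite{Aldous} states that uniformly bounded processes are tight in the Skorokhod topology if these increments tend to $0$ in probability, uniformly in $\sigma$, when $t$ and $\eps$ tend to $0$. So the laws have a cluster point $P$. It is carried by continuous paths, since the jumps are at most $\rho$.

The chain satisfies the discrete form of (\ref{conditional}), by the definitions of $V_\eps$ and $R_\eps$. It satisfies that of (\ref{plan}) for $t-s\le1/2$, with an error $O(\sqrt\rho)$, by (\ref{variance}). Multiply these relations by $Y$ and pass to the limit, using (\ref{uniform}) and the $L^1$ convergence of $h_i(\eps\lfloor t/\eps\rfloor)$ to $h_i(t)$. The restriction on $t-s$ is removed by adding orthogonal increments. Hence $P\in\mathcal S$.

Taking $t=0$ in (\ref{conditional}) gives (IE) and (DE), so we have a concave solution. By Theorem \ref{verification}, it is an equilibrium.\ \rule{0.5em}{0.5em}

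\section{The smooth case and the Ramsey problem}

We now remove the constraints on investment. Let $K$ be compact and convex with non-empty interior, and let $\Omega$ be an open convex set containing $K\times\{0\}$. We assume:

\begin{itemize}
\item[(B1)] Each $L_i$ is concave on $\Omega$, and $L$ is $C^2$ with negative definite Hessian. The $h_i$ are non-increasing and satisfy (A3).
\item[(B2)] The set $T_0=\{(k,v)\in\Omega\mid k\in K,\ L-v\cdot L_v\le\bar R\}$ is compact, where:
\[
\bar R=\sum_i\sup\Big\{L_i(k,v)\ \Big|\ (k,v)\in\Omega,\ k\in K,\ |v|\le\operatorname{diam}K\int_0^\infty|h_i''|\Big\}.
\]
\end{itemize}

The number $\bar R$ is finite, since each $L_i$ has an affine majorant. Condition (B2) holds under the usual growth assumption of the calculus of variations, namely $\Omega\supset K\times\mathbb{R}^n$ and $L/|v|\to-\infty$ as $|v|\to\infty$, uniformly on $K$.

\begin{theorem}\label{smooth}
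Assume (B1) and (B2). Then there are $V,R,\xi,\mathcal S$ which form a concave solution, and hence an equilibrium with fair gambles, for every sufficiently large compact convex $T\subset\Omega$. Moreover $V\in C^{1,1/3}(K)$, $\xi\in C^{0,1/3}(K)$, and:
\[
L_v(k,\xi(k))+\nabla V(k)=0\qquad\forall k\in K.
\]
\end{theorem}

\begin{proof}
Take a compact convex $T\subset\Omega$ whose interior contains $T_0$ and $K\times\{0\}$. Then (A2) holds. So does (A1), with $v_0(k)=(k^*-k)/\tau$, where $k^*$ is interior to $K$ and $\tau$ is large. Apply Theorem \ref{main}.

Each $-h_i'$ is a probability density. By (DE) and Jensen's inequality, we have $R(k)\le\sum_iL_i(\bar k_i,\bar v_i)$, where $\bar k_i\in K$ and:
\[
\bar v_i=-\int_0^\infty h_i'(t)\,\frac d{dt}\E^Pk_t\,dt=\int_0^\infty h_i''(t)(\E^Pk_t-k)\,dt.
\]
So $R\le\bar R$.

Take $p$ as in (OC). Since $\xi(k)$ maximises $L+p\cdot v$ on $T(k)$, which contains $0$, we have $(L_v+p)\cdot\xi\ge0$ at $(k,\xi(k))$. Hence $L-\xi\cdot L_v\le R(k)\le\bar R$. So $(k,\xi(k))$ lies in $T_0$, which is interior to $T$, and $p=-L_v(k,\xi(k))$.

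It follows that (OC) remains true if $T$ is enlarged. The supergradient $p$ depends continuously on $k$, so $V$ is $C^1$ and $\nabla V=p$. Finally, set $\Delta=|\xi(k)-\xi(k')|$. Then $|p-p'|\le C(d+\Delta)$, and (\ref{sharp}) gives $\Delta^4\le C(d^2+d\Delta)$. Hence $\Delta\le Cd^{1/3}$, and the same bound holds for $|p-p'|$.
\end{proof}

\medskip
\textbf{Example 3: the Ramsey problem.} Let $n=1$ and $L_i=\lambda_iu(f(k)-v)$, with $\lambda_i>0$ and $\sum_i\lambda_i=1$, and let the $h_i$ be as in (B1). Assume that $u$ and $f$ are $C^2$ on $]0,\infty[$, with:
\[
u''<0<u',\quad u'(0)=\infty,\quad u'(\infty)=0,\qquad f>0,\quad f''<0<f'.
\]
Take any $K=[a,b]$ with $0<a<b$, and $\Omega=\{k>0,\ v<f(k)\}$. Then (B1) holds, and $\bar R<\sup u$. With $c=f(k)-v$, concavity gives, for every $c_0>0$:
\[
L-vL_v=u(c)+u'(c)(f(k)-c)\ge u(c_0)+u'(c)(f(k)-c_0).
\]
So $L-vL_v$ tends to $\infty$ as $c\to0$, and its lower limit as $c\to\infty$ is at least $\sup u$. This proves (B2). Theorem \ref{smooth} gives a consumption rule $\sigma=f-\xi$ with $u'(\sigma)=V'$ on all of $K$.

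The strategies of \cite{ELZ} are required to converge. Here convergence comes as a conclusion.

\begin{proposition}
In Example 3, every $P\in\mathcal S$ satisfies $\sup_t\E^PM_t^2<\infty$, and $k_t$ converges almost surely to a (possibly random) zero of $\xi$.
\end{proposition}

\begin{proof}
Let $\phi$ be a primitive of $u'(f(k))$. Then $\phi''\le-2\gamma$ on $K$ for some $\gamma>0$, and $(V'-\phi')\xi=(u'(f-\xi)-u'(f))\xi\ge0$. Since $R-\ell=V'\xi$, equation (\ref{drift}) and It\^o's formula for $\phi$ give:
\[
\E^P(V-\phi)(k_t)\ge(V-\phi)(k_0)+\gamma\,\E^PM_t^2.
\]
So $M$ is bounded in $L^2$ and converges almost surely.

If $k_t$ did not converge, it would cross some interval infinitely often in both directions. Shrinking the interval, we may assume that $\xi\ge0$ on it, or that $\xi\le0$ on it. A crossing against the drift requires an increment of $M$ at least equal to its length, and this can happen only finitely often. So $k_t$ converges. Then $\int_0^t\xi(k_s)\,ds$ converges too, and $\xi$ vanishes at the limit.
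\end{proof}

\section{The biexponential case}

In this section $m=2$ and $h_i(t)=e^{-\delta_it}$, with $\delta_1>\delta_2>0$.

\subsection{Markov equilibria}

\begin{theorem}\label{markov}
In the biexponential case, the plans in Theorems \ref{main} and \ref{smooth} can be taken to form a time-homogeneous Markov family $(P_k)_{k\in K}$. There is a bounded Borel map $\Sigma$ such that each $P_k$ is the law of a solution of:
\[
dk_t=\xi(k_t)\,dt+\Sigma(k_t)\,dB_t,\qquad k_0=k.
\]
\end{theorem}

\begin{proof}
Define continuous functions $V_1,V_2$ by $V_1+V_2=V$ and $\delta_1V_1+\delta_2V_2=R$. Then (\ref{conditional}) says exactly that the processes
\[
e^{-\delta_it}V_i(k_t)+\int_0^te^{-\delta_is}\ell_i(k_s)\,ds,\qquad i=1,2,
\]
are martingales. So the set $\mathcal S$ of Step 5 is defined by martingale and supermartingale conditions. It is therefore closed under \emph{pasting}: if we follow $P\in\mathcal S$ until time $t$, and then a measurably chosen plan of $\mathcal S$ from $k_t$, we get a plan of $\mathcal S$.

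We can now use Krylov's selection argument (see \cite{SV}, Chapter 12), which we recall. Let $\mathcal C(k)$ be non-empty compact sets of plans from $k$, Borel in $k$, and closed under conditioning and pasting. The sections of $\mathcal S$ are such a family. Given $\lambda>0$ and $g\in C(K)$, let $\mathcal C'(k)$ be the set of maximisers in $\mathcal C(k)$ of:
\[
I(P)=\E^P\int_0^\infty e^{-\lambda t}g(k_t)\,dt.
\]
By the measurable maximum theorem, $\mathcal C'$ is compact-valued and Borel, and has a Borel selection. The conditional futures of a maximiser are almost surely maximisers, for otherwise pasting that selection would increase $I$. Consequently, pasting maximisers to a maximiser leaves $I$ unchanged. So $\mathcal C'$ has the same properties as $\mathcal C$.

Repeat this along a dense sequence of pairs $(\lambda,g)$, and take the intersection. It has non-empty values, is Borel and is closed under conditioning. By uniqueness of Laplace transforms, all its plans from $k$ give $k_t$ the same law. By conditioning, each of them is Markov with these transition laws. So a single plan $P_k$ remains for each $k$, and the set of the $P_k$ is consistent.

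Finally, set $a(k)=\lim_jj\,\E^{P_k}[M_{1/j}M_{1/j}^\top]$ if the limit exists, and $a(k)=0$ otherwise. By (\ref{plan}), the quadratic variation of $M$ has a bounded adapted density $a_t$. For almost every $t$, we have $j\int_t^{t+1/j}a_s\,ds\to a_t$ almost surely. Conditioning on $\mathcal F_t$ gives $a_t=a(k_t)$. Take $\Sigma=a^{1/2}$.
\end{proof}

\subsection{The need for gambles}

Without lotteries, a constraint on the state is known to produce discontinuous decision rules (see \cite{CE,CW}). The next example, in the same spirit, shows that one cannot require $\Sigma=0$ in Theorem \ref{markov}. Take $K=[0,b]$, $\delta_1=2$, $\delta_2=1$, $s_0=1/100$, and:
\[
L_1=-\tfrac12v^2-2(6-s_0)k-\frac{s_0}{b}k^2,\qquad L_2=(6-2s_0)k.
\]
Assumptions (B1) and (B2) hold, with $\Omega=\mathbb{R}^2$.

\begin{proposition}
If $b$ is large, this problem has no Markov equilibrium with $M\equiv0$ and with $\xi$ and $V(k)=J(P_k)$ continuous, even if only constant deterministic deviations are allowed.
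\end{proposition}

\begin{proof}
Suppose there is one. Let $S(k)=\frac12L_1(k,0)+L_2(k,0)$ be the value of staying at $k$, and set:
\[
y=-\xi,\quad D=V-S,\quad g=-L_k(k,0)\in[6,7],\quad s=-S'\in[s_0,2s_0].
\]
Since paths stay in $K$, we have $y(0)\le0\le y(b)$. The function $y$ cannot vanish on an interval: there $V=S$, and the equilibrium condition would give $S'=0$.

At interior points where $y\ne0$, the motion is locally unique. So the two discounted payoffs $V_1,V_2$ are $C^1$ there, with $\xi V_i'=\delta_iV_i-\ell_i$. The equilibrium condition gives $V'=\xi$, and hence $2V_1+V_2=\frac12\xi^2+L(k,0)$. Differentiating, we get:
\begin{equation}
y^2y'=gy-\tfrac52y^2+2D,\qquad D'=s-y. \label{ode}
\end{equation}

\emph{At a zero $\alpha$ of $y$, we have $D(\alpha)\le0$.} Otherwise $y^3$ increases near $\alpha$ wherever $y\ne0$. So $y\le0$ on the left of $\alpha$ and $y\ge0$ on the right. The path from $\alpha$ is then constant, and $D(\alpha)=0$.

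\emph{We have $y\ge0$.} Otherwise, a component of $\{y<0\}$ ends on the right at a zero of $y$. On this component $D'>0$, so $D<0$. Then $y^3$ decreases to $0$, which is absurd.

\emph{At a zero $\alpha<b$ of $y$, we have $D(\alpha)=0$.} If $D(\alpha)<0$, then (\ref{ode}) and $y\ge0$ would force $y$ to vanish on an interval to the right of $\alpha$.

Now follow a component of $\{y>0\}$ which begins at some $\alpha\le1$. The function $2D+y$ is positive just after $\alpha$. As long as it is non-negative and $y\le1$, (\ref{ode}) gives $y'\ge5/2$ and $(2D+y)'>0$. So $y$ reaches $1$ at some $k_1\le\alpha+1$, where $D\le2s_0$.

After $k_1$, as long as $y>3s_0$, we have $D'\le-s_0$, and so $y^2y'\le6-2s_0(k-k_1)$. Hence $y$ comes down to $3s_0$ at a first point $k_3$, which is bounded independently of $b$. Let $k_2$ be the last point before $k_3$ where $y=1$. There $y'\le0$, so $2D(k_3)\le2D(k_2)\le-7/2$.

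On $[k_3,k_3+1]$, as long as $0<y\le3s_0$, we then have $2D\le-3$ and $y^2y'\le-2$. So $y$ vanishes in this interval, at a point where $D<0$. For large $b$, this is a contradiction.
\end{proof}

\end{document}
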